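# The Exact Threshold of Basis Pursuit Via the Capacity Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity vector $q$ of a dictionary with $L$ atoms is computed by $L$ linear programs. Shtok and Elad used its mean $E_q$ and its variance to bound the probability that Basis Pursuit recovers every vector on a random support of size $\ell<1/(2E_q)$. We determine asymptotically the largest support size that capacity bounds can guarantee. It is
$$\ell^*=\frac{L}{2\Lambda},\qquad \Lambda=\max_{\nu\ge0}\ \log(e+\nu S)\sum_{k:\,q_k\ge\nu}q_k^2,\qquad S=\max(\|q\|_1,\sqrt L).$$
For every dictionary, almost all supports of size $\ell=o(L)$ below $(1-\varepsilon)\ell^*$ are recovered, for all signs at once. Conversely, for every vector $q$ satisfying mild conditions, some dictionary with capacities at most $q$ fails on almost all supports of size $(1+\varepsilon)\ell^*$. We deduce the optimal mean-and-variance form of the Shtok–Elad theorem, and we prove their conjectured bound for the capacity matrix.

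*Keywords and Phrases:* Basis Pursuit, random support, capacity sets, $\ell_1$ sensitivities, sharp threshold.

## 1. Introduction

Let $D$ be a real $N\times L$ matrix of rank $N<L$. Its columns, the atoms, have unit length and are indexed by $\Omega=\{1,\dots,L\}$. A signal $s$ has many representations in this dictionary, and the sparsest one solves
$$(P_0):\qquad \min\|\alpha\|_0\quad\text{s.t.}\quad D\alpha=s .$$
Basis Pursuit (BP) replaces this hard problem with the linear program
$$(P_1):\qquad \min\|\alpha\|_1\quad\text{s.t.}\quad D\alpha=s .$$

**Definition 1.1.** A set $\Gamma\subset\Omega$ is *$\ell_1$-reconstructible* if every $\alpha$ supported in $\Gamma$ is the unique solution of $(P_1)$ for $s=D\alpha$. We write $P(\ell)$ for the fraction of sets of size $\ell$ with this property.

We seek computable guarantees that $P(\ell)$ is close to one for a given dictionary. Shtok and Elad [14] obtained such a guarantee from the capacities of the atoms. Unlike the coherence, capacities describe each atom separately, so they remain informative when some atoms are much worse than others. However, for $L\ge2N$ their guarantee stops at $O(\sqrt L)$ atoms.

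We show that the same numbers certify far larger supports, up to a constant fraction of $L$, and we find the exact limit of what they certify in the sublinear range. This limit depends on the whole distribution of the capacities. Two vectors with asymptotically equal means and variances can have thresholds of different orders.

Section 2 reviews earlier work. Section 3 presents the threshold, its sharpness and its consequences. Section 4 compares the bounds on several test cases. Two technical claims are proved in the appendices.

## 2. Background

Put $T=\{h\in \mathrm{Null}(D):\|h\|_1\le1\}$ and $\mathrm{val}(\Gamma)=\max_{h\in T}\sum_{k\in\Gamma}|h_k|$.

**Lemma 2.1** ([6]; [9], Theorem 4.4). *$\Gamma$ is $\ell_1$-reconstructible if and only if $\mathrm{val}(\Gamma)<\frac12$.*

In [14] reconstructibility is phrased as agreement of $(P_0)$ and $(P_1)$, and is established through this inequality.

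The *capacity* of atom $k$ is $\mathrm{val}(\{k\})$. We call $q\in[0,1]^L$ a *capacity bound* for $D$ if $|h_k|\le q_k\|h\|_1$ for all $k$ and all null vectors $h$. The capacity vector is the smallest such bound. The constant vector equal to the coherence $\mu=\max_{i\ne j}|\langle d_i,d_j\rangle|$ is another. Let $E_q$ and $\sigma_q^2$ be the mean and variance of the entries of $q$.

**Theorem 2.2** ([14], Theorem A). *For $1\le\ell<1/(2E_q)$,*
$$P(\ell)\ge\frac{(\frac12-\ell E_q)^2}{\ell\sigma_q^2+(\frac12-\ell E_q)^2}.$$

Capacities are also known as the $\ell_1$ sensitivities of the null space. Woodruff and Yasuda [16] bound the sampling error of a subspace in these terms, up to powers of $\log L$. Their Theorem 1.7 gives $\|q\|_1\ge\frac12\sqrt{L-N}$, so Theorem 2.2 never passes $\sqrt{2L}$ when $L\ge2N$. The worst-case test of Juditsky and Nemirovski [11] has a similar square-root limit.

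Larger supports have been reached under further assumptions. Tropp [15] requires random signs and a small value of $\mu^2\ell\log L+\ell\|D\|^2/L$. For Gaussian dictionaries of growing redundancy, Donoho and Tanner [7] found the typical threshold $N/(2\log(L/N))$.

The closest recent results are due to Chen, Zhang, Ji, Dong and Liu. In [4] they recover all vectors on a random support of linear size, for randomly subsampled unitary matrices with entries $O(L^{-1/2})$. In [5] they obtain the Gaussian phase transition for random signs, when $N$ is proportional to $L$ and the centered row-space projection has columns of $\ell_4$ norm $O(L^{-1/4})$. Both results concern dictionaries whose atoms all behave alike. Our recovery theorem assumes only a capacity bound, which may be very uneven.

## 3. The Capacity Threshold and Its Use

### 3.1 The Threshold $\ell^*$

**Definition 3.1.** For $q\in[0,1]^L$, $q\neq0$, put $S=\max(\|q\|_1,\sqrt L)$ and
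$$\Lambda=\max_{\nu\ge0}\ \log(e+\nu S)\sum_{k:\,q_k\ge\nu}q_k^2,\qquad \ell^*=\frac L{2\Lambda}.$$

**Theorem A.** *For every $\varepsilon\in(0,1)$ there is $p_0>0$ with the following property. Let $D$ be any dictionary with capacity bound $q$, and let $1\le\ell\le\min\{(1-\varepsilon)\ell^*,\,p_0L\}$. Then for every $\nu>0$,*
$$1-P(\ell)\le\frac{800\,\ell}{\varepsilon^2L}\sum_{k:\,q_k>\nu}q_k^2+2\exp\Big(-\frac{\varepsilon^2}{400\,\nu}\Big).\tag{3.1}$$

The choice $\nu=\max_kq_k$ leaves only the exponential term. The choice $\nu=2E_q$ gives
$$1-P(\ell)\le3200\,\varepsilon^{-2}\ell\sigma_q^2+2e^{-\varepsilon^2/(800E_q)}.$$
This tends to zero whenever $p=\ell/L$ does. Indeed, splitting the entries at $p^{-1/2}/S$ and using $2p\Lambda\le1$, we get
$$\ell(E_q^2+\sigma_q^2)=p\|q\|_2^2\le\sqrt p+1/\log(1/p).\tag{3.2}$$

The main work is the following estimate, proved in Appendix A. Here $\Gamma_p$ contains each index independently with probability $p$.

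**Proposition 3.2.** *For $\rho\in(0,1]$ and $\eta>0$ there is $p_0>0$ such that, for every dictionary with capacity bound $q$, the conditions $1/L\le p\le p_0$ and $2p\Lambda\le\rho^2$ imply*
$$\mathbb E\,\mathrm{val}(\Gamma_p)\le\frac\rho{1+\rho}+\eta .$$

**Proof of Theorem A.** Let $p=\ell/L$ and $Z=\mathrm{val}(\Gamma_p)$. The median of $|\Gamma_p|$ is $\ell$ and val is monotone, so $1-P(\ell)\le2\,\mathbb P(Z\ge\frac12)$. Proposition 3.2 with $\rho=1-\varepsilon/2$ and $\eta=\varepsilon/40$ gives $\mathbb EZ\le\frac12-\varepsilon/10$.

Deleting $k$ from the support lowers $Z$ by an amount in $[0,|h_k^*|]$, where $h^*$ is a maximizer. These decrements are therefore at most $q_k$, and their sum is at most $Z$.

Let $Z'$ be the average of $Z$ over the indicators of the atoms with $q_k>\nu$. The Efron–Stein inequality gives $\mathbb E(Z-Z')^2\le p\sum_{q_k>\nu}q_k^2$.

The variable $Y=Z'/\nu$ is self-bounding: its decrements lie in $[0,1]$ and sum to at most $Y$. Such variables satisfy $\mathbb P(Y\ge\mathbb EY+t)\le\exp(-t^2/(2\mathbb EY+2t/3))$ ([2], Theorem 6.12). Hence
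$$\mathbb P(Z'\ge\mathbb EZ+\varepsilon/20)\le e^{-\varepsilon^2/(400\nu)}.$$
Chebyshev's inequality for the event $Z-Z'\ge\varepsilon/20$ completes the proof. $\square$

### 3.2 Sharpness of the Threshold

**Theorem B.** *Fix $\varepsilon>0$. Let $L\to\infty$, and let the vectors $q\in[0,1]^L$ satisfy*
$$\sqrt L=O(\|q\|_1),\qquad \max_kq_k\le\log^{-2}L,\qquad \Lambda\to\infty .$$
*Then there are dictionaries with capacity bound $q$ for which $P(\ell)\to0$ whenever $\ell\ge(1+\varepsilon)\ell^*$.*

The first condition holds for every capacity bound of a dictionary with $L\ge2N$. The third says that $\ell^*=o(L)$. The number of rows of the constructed dictionary is not prescribed.

**Proof.** Let $\nu$ attain the maximum defining $\Lambda$. Put $R=\log(e+\nu S)$ and $\kappa=\|q\|_2^2$. Below, $c$ denotes positive constants independent of $L$.

*Dividing the atoms.* For $0<t<1$, the entries below $t\kappa/S$ contribute at most $t\kappa$ to $\kappa$. Thus
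$$R\kappa\ge\Lambda\ge(1-t)\kappa\log(e+t\kappa).$$
Taking $t=\frac12$ gives $\Lambda\le2Re^{2R}$, so $R\to\infty$. Taking $t=1/R$ gives $\kappa\le Re^{R+2}$. We also have $R\le\log L$, $q_k\le R^{-2}$ and $L\le S^2\le e^{2R}/\nu^2$.

The entries above $\nu'=2\kappa/\|q\|_1$ carry at most half of $\|q\|_1$, and $\nu/\nu'\ge c/R$. Hence $\sum_k\min(q_k,\nu)\ge cS/R$.

Sort $q$ decreasingly and reserve every $\lceil R\rceil$-th atom. Call the unreserved atoms with $q_i\ge\nu$ *sources*. Their values $q_i^2$ sum to $(1-o(1))\Lambda/R$.

The reserved atoms have $\sum\min(q_k,\nu)\ge cS/R^2$. We can therefore form from them at least $ce^R/(R\nu)^2$ disjoint blocks, each with $\sum\min(q_k,\nu)\in[\nu,2\nu)$. A block represents one scalar variable, whose value is divided among its atoms in proportion to $\min(q_k,\nu)$. This preserves $\ell_1$ norms and does not increase $\ell_2$ norms. If the variable has capacity at most $\nu$, then atom $k$ has capacity at most $q_k$.

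*Two ingredients.* The first is a standard family of sign vectors, as in [1]. Let $t=\lceil3R\rceil$, and let $F$ be a field of characteristic two with $|F|\ge t/\nu$. To each polynomial $f$ of degree at most $t$ associate the vector $((-1)^{\mathrm{Tr}(yf(x))})_{x,y\in F}$. There are $|F|^{t+1}\ge L$ such vectors. Counting roots shows that their normalized inner products lie in $[0,\nu]$. Take one such family $\{\alpha_i\}$ of length $m_1\asymp R^4/\nu^2$, and another $\{\psi_j\}$ of length $m_2\asymp R^2/\nu^2$.

The second ingredient is proved in Appendix B. For $m=\lceil R^3\rceil$ and $\eta=R^{-1/8}$, there is $\mathcal W\subset\{\pm1\}^m$ such that
$$|\mathcal W|\le e^R/R^7,\qquad \mathrm{conv}\,\mathcal W\supset\{v:\ \|v\|_2^2\le2(1-\eta)R,\ \|v\|_\infty\le\eta\}.\tag{3.3}$$

*The null space.* Give source $i$ the variable $x_i$, and assign labels $r(i)\in\{1,\dots,m\}$ to the sources cyclically in sorted order. Use blocks to represent variables $w_{b,\omega}$ ($b\le m_1$, $\omega\in\mathcal W$), one more variable $w_0$, and a vector $w'\in\mathbb R^{m_2}$. There are enough blocks for large $L$. Force all other coordinates to be zero.

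With signs $\zeta_j$ to be chosen, let $V\subset\mathbb R^L$ be the subspace given by
$$\sum_i\frac{x_i}{q_i}\alpha_i(b)\,e_{r(i)}=m_1\sum_{\omega\in\mathcal W} w_{b,\omega}\,\omega\qquad(b\le m_1),\tag{3.4}$$
$$w'=m_2^{-1/2}\sum_j\zeta_jw_j\psi_j .\tag{3.5}$$
Here $j$ runs over $0$ and the pairs $(b,\omega)$.

Let $h\in V$. Multiply coordinate $r(i)$ of (3.4) by $q_i\alpha_i(b)/m_1$ and sum over $b$. Since every source has $q_l\ge\nu$, this gives $|x_i|\le q_i\|h\|_1$. Equation (3.5) is a linear relation among unit vectors of coherence at most $\nu$, so each of its variables has modulus at most $\nu\|h\|_1$. Thus $|h_k|\le q_k\|h\|_1$ for all $k$.

*A violating vector.* Let $p=(1+\varepsilon/2)/(2\Lambda)$, and let $\xi_i$ be the indicators of $\Gamma_p$. Summing over sources,
$$\Theta:=p\sum_i q_i^2=\frac{1+\varepsilon/2+o(1)}{2R}.$$
Set $x_i=\xi_is_iq_i^2$, with independent uniform signs $s_i$. Then $\mathbb E\|x\|_1=\Theta$ and $\mathrm{var}\|x\|_1\le\mathbb E\|x\|_2^2=O(R^{-5})$.

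Let $v_b$ be the left side of (3.4). Its coordinates are independent and centered. Their variances $\Theta_r$ sum to $\Theta$ and are at most $\Theta/m+R^{-4}$. Hence
$$\sum_r\mathbb Ev_b(r)^4\le3\sum_r\Theta_r^2+R^{-4}\Theta=O(R^{-5}).$$
This bounds both $\mathbb E\|v_b\|_\infty^4$ and $\mathrm{var}\|v_b\|_2^2$. Consequently, in $L^2$ and uniformly in $b$,
$$t_b:=\frac{\|v_b\|_2}{\sqrt{2(1-\eta)R}}+\frac{\|v_b\|_\infty}\eta=\sqrt{\frac\Theta{2R}}+o(1/R).$$

By (3.3) we can solve (3.4) with $\sum_\omega|w_{b,\omega}|=t_b/m_1$. Put $w_0=0$, so that $\mathbb E\|w\|_2^2=O(1/(R^2m_1))$. If the $\zeta_j$ are independent uniform signs, then
$$\mathbb E\|w'\|_1\le(m_2\,\mathbb E\|w\|_2^2)^{1/2}=O(R^{-2}).$$
Up to errors that are $o(1/R)$ in probability, the resulting $h\in V$ has mass at least $\Theta$ on $\Gamma_p$ and at most $\sqrt{\Theta/(2R)}$ elsewhere. The first number exceeds the second by at least $c/R$.

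*Normalizing the atoms.* Choose a matrix with kernel $V$ and columns $\phi_k$ of length at most $\frac12$. Append the row $\varphi_k=\pm(1-\|\phi_k\|_2^2)^{1/2}$. The columns now have unit length, and $q$ is still a capacity bound.

Let $h^0\in V$ have $w_0=1$, $x=0$ and all $w_{b,\omega}=0$. On the support of $h^0$ give $\varphi_k$ the sign of $h^0_k$, and elsewhere use independent uniform signs. Then $\langle\varphi,h^0\rangle\ge\frac12\|h^0\|_1$ and
$$\mathbb E|\langle\varphi,h\rangle|\le\mathbb E(\|x\|_2+\|w\|_2+\|w'\|_1)=o(1/R).$$
Subtracting a multiple of $h^0$ moves $h$ into the new kernel, at an $\ell_1$ cost of at most $2|\langle\varphi,h\rangle|$. So $\mathrm{val}(\Gamma_p)>\frac12$ with probability tending to one.

Fix the signs in $\zeta$ and $\varphi$ so that this remains true. Express the columns in an orthonormal basis of their span to obtain full row rank. Finally, $\Lambda\le L/R^3$ gives $pL\to\infty$, so $\mathbb P(|\Gamma_p|\le\ell)\to1$. Monotonicity yields $P(\ell)\to0$. $\square$

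### 3.3 From the Threshold to Mean and Variance

We can now give the optimal range for a bound that uses only the parameters of Theorem 2.2.

**Corollary 3.3.** *Fix $\varepsilon\in(0,1)$ and suppose $LE_q^2\to\infty$. Then $P(\ell)\to1$ provided*
$$2\ell\,\max\big\{(E_q^2+\sigma_q^2)\log(LE_q^2),\ \ \sigma_q^2\log(LE_q)\big\}\le1-\varepsilon.\tag{3.6}$$
*Conversely, let $LE^2\to\infty$, $E=o(\log^{-2}L)$ and $\sigma^2=o(E\log^{-2}L)$. There are dictionaries with a capacity bound of mean $(1+o(1))E$ and variance at most $\sigma^2$ for which $P(\ell)\to0$ once the left side of (3.6), evaluated at $E,\sigma$, is at least $1+\varepsilon$.*

**Proof.** Here $S=LE_q$ and $\ell/L\to0$. Let $t=\log(LE_q^2)$. For $\nu\le tE_q$, the expression defining $\Lambda$ is at most $L(E_q^2+\sigma_q^2)\log(e+tLE_q^2)$. For larger $\nu$ it is at most $(1-1/t)^{-2}L\sigma_q^2\log(e+LE_q)$. Now apply Theorem A with $\varepsilon/2$.

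For the converse, take $\lfloor L\sigma^2\log^4L\rfloor$ entries equal to $\log^{-2}L$ and the rest equal to $E$. The levels $\nu=E$ and $\nu=\log^{-2}L$ show that $\Lambda/L$ is asymptotic to the maximum in (3.6). Apply Theorem B. $\square$

For the constant bound $q_k=\mu$ only the first term remains, and (3.6) reads $2\ell\mu^2\log(L\mu^2)\le1-\varepsilon$. The second term is the price of unevenness. It shows that one cannot simply replace $\mu^2$ by the mean squared capacity.

### 3.4 A Bound from the Capacity Matrix $Q$

Let $Q_{ij}=\mathrm{val}(\{i,j\})$, with mean $E_Q$ and variance $\sigma_Q^2$ over the pairs $i<j$. The next statement is Conjecture B of [14], extended to odd $\ell$. The inequality is written non-strictly, as it must be when $\sigma_Q=0$.

**Theorem C.** *If $L\ge4$ and $2\le\ell<1/E_Q$, then*
$$P(\ell)\ge\frac{(\frac12-\frac\ell2E_Q)^2}{\frac\ell2\sigma_Q^2+(\frac12-\frac\ell2E_Q)^2}.$$

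The argument in [14] needs an unproved variance bound for one random pairing of the support. We avoid it by averaging over all pairs, as in Hoeffding's treatment of U-statistics [10].

**Proof.** Put $Y=\frac1{\ell-1}\sum_{i<j\in\Gamma}Q_{ij}$. Then $\mathrm{val}(\Gamma)\le Y$ and $\mathbb EY=\frac\ell2E_Q$.

Decompose orthogonally $Q_{ij}=E_Q+a_i+a_j+r_{ij}$, where $\sum_i a_i=0$ and $\sum_{j\ne i}r_{ij}=0$ for each $i$. Then $\binom L2\sigma_Q^2=(L-2)\sum a_i^2+\sum_{i<j}r_{ij}^2$.

Let $p_k$ be the probability that $k$ given indices lie in $\Gamma$. The entries of $r$ on pairs meeting $\{i,j\}$ in one point sum to $-2r_{ij}$, and those on disjoint pairs sum to $r_{ij}$. The cross term between $a$ and $r$ is a multiple of $\sum r_{ij}(a_i+a_j)=0$. Therefore
$$\mathrm{var}\,Y=(p_1-p_2)\sum_i a_i^2+\frac{p_2-2p_3+p_4}{(\ell-1)^2}\sum_{i<j}r_{ij}^2\le\frac\ell2\sigma_Q^2,$$
using $p_1-p_2\le\frac{\ell(L-2)}{L(L-1)}$ and $p_4\le p_3$. The one-sided Chebyshev inequality gives the claim. $\square$

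## 4. Test Cases and Comparison

Once $q$ is known, computing $\ell^*$ takes one sort and one pass through the entries. The table lists asymptotic ranges for four capacity bounds.

| Capacity bound | Theorem 2.2 | Theorem A |
|---|---|---|
| $q_k\asymp L^{-1/2}$ | order $\sqrt L$ | order $L$ |
| $q_k=L^{-1/4}$ | $L^{1/4}/2$ | $\sqrt L/\log L$ |
| $\lceil\sqrt L\rceil$ entries $L^{-1/4}$, the rest $L^{-1/2}$ | $\sqrt L/2$ | $2L/\log L$ |
| $q_k=\min(k^{-1/2},\log^{-2}L)$ | $\sqrt L/4$ | $4L/\log^2L$ |

The first row covers the identity–DCT pair. By Kashin's theorem [12], it also covers the random $N\times2N$ dictionary with high probability. Both families are tested in [14].

In the other rows the constants are optimal, by Theorem B. The third row has asymptotically the same mean and variance as the vector with half its entries $2L^{-1/2}$ and half zero. The latter vector certifies supports of linear size, while the former cannot.

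In general $\ell^*$ is at least $1/(2E_q)$ times $1/(\max_kq_k\cdot\log(e+L))$. The improvement is asymptotic: our $p_0$ is very small, and we claim no numerical gain at the sizes tested in [14].

## Appendix A

We prove Proposition 3.2. The idea is to read the coordinates of a null vector in order of decreasing capacity, and to forecast each one before learning whether it lies in the support. A regret bound controls the forecast errors. A martingale bound shows that the forecasts themselves put little mass on the support.

The matrix $H$ below is the dual form of the capacities, as in [11]. Lemma A.1 is the standard exponential-weights bound [3]. Deriving coverings from mistake bounds follows Zhang [17], and the link between regret and martingale inequalities is developed in [13]. Thinning a larger random support is also used in [5].

By the Hahn–Banach theorem, the functional $h\mapsto h_i$ extends from the null space to $\ell_1^L$ with norm at most $q_i$. So there is a matrix $H$ with $|H_{ij}|\le q_i$ and $Hh=h$ for all null vectors $h$.

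**Lemma A.1.** *Given $a,\lambda>0$ and $w\in\mathbb R_+^L$, there is a map $f:\mathbb R^L\to\mathbb R^L$ with the following property. Let $\|x\|_1\le a$, $|x_j|\le w_j$ for all $j$, and $M\ge\max(1,\|w\|_1/a)$. For any finite sequence of indices $i_t$ and reals $z_t$, the forecasts $f_t=f(\sum_{s<t}z_se_{i_s})_{i_t}$ satisfy*
$$\sum_tz_t\big((Hx)_{i_t}-f_t\big)\le\frac{a\log(4M)}\lambda+\frac{a\lambda}2\sum_tz_t^2q_{i_t}^2 .$$

**Proof.** We may assume $w\ne0$. Let $\omega$ equal $0$ with probability $\frac12$, and each of $\pm e_j$ with probability $w_j/(4\|w\|_1)$. Put $\Psi(z)=\log\mathbb Ee^{\lambda\langle z,H\omega\rangle}$ and $f=(a/\lambda)\nabla\Psi$. Since $\partial_i^2\Psi\le\lambda^2q_i^2$, step $t$ raises $\Psi$ by at most $\lambda z_tf_t/a+\lambda^2z_t^2q_{i_t}^2/2$.

On the other hand, $x/a$ is the mean of a law with density at most $4M$ relative to that of $\omega$. Jensen's inequality gives $\Psi(z)\ge(\lambda/a)\langle z,Hx\rangle-\log(4M)$. Compare the two bounds at $z=\sum_tz_te_{i_t}$. $\square$

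**Lemma A.2.** *There are partitions $\mathcal P(\nu)$ of $T$, for $0<\nu\le2$, which refine as $\nu$ decreases and satisfy $\mathcal P(2)=\{T\}$. Vectors in one cell differ by at most $\nu q_j$ in each coordinate $j$, and for an absolute constant $C$,*
$$\log|\mathcal P(\nu)|\le C\nu^{-2}\log^2(e+\nu S).$$

**Proof.** It suffices to treat dyadic $\nu$. Fix $h^0$ in a cell of $\mathcal P(\nu)$. For $h$ in that cell, apply Lemma A.1 to $x=h-h^0=Hx$, with $a=2$, $w=\nu q$, $M=e+\nu S$ and $\lambda=\nu/8$.

While some $x_i$ differs from its current forecast by more than $\nu q_i/4$, use that index, with $z=\pm1/q_i$ of the sign of the error. After $t$ steps,
$$t\nu/4\le16\log(4M)/\nu+t\nu/8.$$
So the process stops within $t_*=\lfloor128\nu^{-2}\log(4M)\rfloor$ steps.

Split the cell according to the multiset of signed indices used. This multiset determines the final forecast, so each part has width at most $\nu q_j/2$ in coordinate $j$. Since $L\le S^2$ and $t_*\ge\nu^{-2}$, the number of parts is at most
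$$\binom{2L+t_*}{t_*}\le(e+2e\nu^2S^2)^{t_*}.$$
Sum the logarithms over the dyadic scales, using $\log(e+2^jy)\le(1+j)\log(e+y)$. $\square$

Let $\beta\ge1$, $\gamma=e^{-3\beta}$ and $\theta=e^{-2\beta}$. Let $\xi_1,\xi_2,\dots$ be finitely many independent Bernoulli($\gamma$) variables. At step $i$, a *protocol* receives a message from a finite set, outputs $y_i\in[0,1]$, and then observes $\xi_i$. The output depends only on what has been received and observed so far. Each message has a cost $\kappa_i\ge0$, and for every history the values $e^{-\kappa_i}$ of the possible messages sum to at most one.

**Lemma A.3.** *For each protocol there is $X=X(\xi)\ge0$ with $\mathbb EX\le1$ such that, simultaneously for all message sequences and all $b_1\ge b_2\ge\dots\ge0$,*
$$\sum_i(\xi_i-\theta)b_iy_i\le\frac1\beta\Big(b_1X+\sum_ib_i\kappa_i\Big).$$

**Proof.** For $y\in[0,1]$ we have $\mathbb Ee^{\beta\xi_iy}\le1+\gamma e^\beta y\le e^{\beta\theta y}$. Hence
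$$M_k=\sum_{\text{first }k\text{ messages}}\exp\sum_{i\le k}\big(\beta(\xi_i-\theta)y_i-\kappa_i\big)$$
is a nonnegative supermartingale with $M_0=1$. By the maximal inequality, $X=\log\max_kM_k$ satisfies $\mathbb P(X>t)\le e^{-t}$. Every partial sum in the exponent is at most $X$, and summation by parts finishes the proof. $\square$

**Proof of Proposition 3.2.** Fix a large integer $\beta$, with $\gamma,\theta$ as above. Constants $C$ depend only on $\rho$. The symbols $o$ and $O$ refer to $p\to0$ with $\beta,\rho$ fixed, uniformly in the dictionary.

**Part 1. Scales.** Let $n$ be the least positive integer with $e^{n^2}\ge2S$. Since $S\ge p^{-1/2}$, we have $n\to\infty$. Put $\nu_c=e^{c^2}/S$ for $c<n$, and $\nu_n=2$.

The atoms with $q_i>n^{-7/4}$ contribute to $\mathbb E\,\mathrm{val}(\Gamma_p)$ at most
$$p\sum_{q_i>n^{-7/4}}q_i\le\frac{n^{7/4}p\Lambda}{\log(Sn^{-7/4})}=o(1).$$
It therefore suffices to treat $\Gamma_p\cap I$, where $I=\{i:0<q_i\le n^{-7/4}\}$.

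Let $I_\beta=I$, and let $I_c=\{i\in I:q_i>\nu_{c-3}\}$ for $\beta<c\le n$. The index $c$ ranges over $\beta,\dots,n$ from now on. Let $c(i)$ be the largest $c$ with $i\in I_c$, and note that $q_i\le\nu_{c(i)}$. We have
$$p\sum_{i\in I_c}q_i^2\le\frac{\rho^2}{2(c-3)^2}.\tag{A-1}$$
For $c>\beta$ this follows from the definition of $\Lambda$. For $c=\beta$ and small $p$ it follows from the inequality in (3.2).

Generate $\Gamma_p\cap I$ in two stages. Put each $i\in I$ in a set $U$ with probability $p/\gamma$, and keep it if an independent Bernoulli($\gamma$) variable $\xi_i$ equals one. Write $U_c=U\cap I_c$. Let $\mathcal E$ be the event that, for all $c$,
$$c^2\sum_{U_c}(\xi_i+\theta)^2q_i^2\le\frac{\rho^2}2+\frac C\beta,\qquad \gamma c^2\sum_{U_c}q_i^2\le1,\qquad \nu_c\sum_{U_c}q_i\le e^{9c}.\tag{A-2}$$

We claim that $\mathbb P(\mathcal E)=1-o(1)$. By (A-1) and $\theta^2/\gamma=e^{-\beta}$, the first two left sides have means at least $1/\beta$ below their bounds. Their variances are $O(c^2n^{-7/2})$, which sum to $O(n^{-1/2})$. So Chebyshev's inequality applies.

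For $c>\beta$, the third inequality follows from the second, because $\nu_c/\nu_{c-3}\le e^{6c}$ and $1/\gamma\le e^{3c}$. For $c=\beta$, its left side has mean at most $e^{\beta^2}p/\gamma=o(1)$. This proves the claim.

Order $U$ by decreasing $q_i$. Lemma A.3 will be applied conditionally on $U$. Call a quantity *small* if, on $\mathcal E$, it is bounded above for all $h\in T$ by one nonnegative random variable of mean at most $C\beta^{-1/2}$.

**Part 2. Layers and forecasts.** Fix $h\in T$. Consider the smallest closed interval containing the $j$-th coordinates of all vectors in the cell of $h$ in $\mathcal P(\nu_c)$. Let $g_j^c$ be its point nearest to zero. Then $g^n=0$ and $|h_j-g_j^c|\le\nu_cq_j$.

Put $g^{\beta-1}=h$ and $d^c=g^{c-1}-g^c$. The intervals are nested, so $g^c_j$ moves monotonically from $0$ to $h_j$ as $c$ decreases. Thus
$$\sum_c|d_j^c|=|h_j|,\qquad |d_j^c|\le\nu_cq_j .$$

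Split $d^c$ into its parts outside and inside $U_c$. Let $a_c$ and $a_c'$ be the least positive multiples of $c^{-2}$ that bound their respective $\ell_1$ norms. Put $a=\sum_ca_c$, and note that $\sum_c(a_c+a_c')\le2$. Apply Lemma A.1 to the two parts, along the indices of $U_c$, with the following parameters.

| Part of $d^c$ | Mass | $w$ | $M$ (on $\mathcal E$) | $\lambda$ |
|---|---|---|---|---|
| outside $U_c$ | $a_c$ | $\nu_cq$ | $c^2e^{c^2}$ | $2c^2/\rho$ |
| inside $U_c$ | $a_c'$ | $\nu_cq\mathbf 1_{U_c}$ | $c^2e^{9c}$ | $c^{3/2}$ |

All these forecasters receive the same inputs $z_i$. For $i\in U$, let $f_i$ be $(Hg^{c(i)})_i$ plus the forecasts of both parts for all $c\le c(i)$. Since $h=Hh$ and $h=g^{c(i)}+\sum_{c\le c(i)}d^c$, on $\mathcal E$ every input sequence satisfies
$$\sum_Uz_i(h_i-f_i)\le\frac{\rho a}2+C\beta^{-1/2}+\frac12\sum_Uz_i^2\tau_i,\tag{A-3}$$
where
$$\tau_i=q_i^2\sum_{c\le c(i)}\Big(\frac{2c^2}\rho a_c+c^{3/2}a_c'\Big).$$
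The $\tau_i$ are nonincreasing, and $\tau_i\ge q_i^2$. By (A-2),
$$\sum_U(\xi_i+\theta)^2\tau_i\le\rho a+C\beta^{-1/2},\qquad \gamma\sum_U\tau_i\le C.\tag{A-4}$$

To compute $f_i$ and $\tau_i$, a protocol needs the earlier inputs and two kinds of *basic messages*.

- At the first step it receives all $a_c,a_c'$, at cost at most $4n\log n$.
- For each $c>\beta$, at the first step with $c(i)<c$, it receives the cell of $h$ in $\mathcal P(\nu_{c-1})$, at cost at most $Cc^4\nu_{c-1}^{-2}$.

Put $r_i=\nu_{c(i)}q_i$ and $m_i=\nu_{c(i)}^{5/4}q_i^{3/4}$. Both sequences are nonincreasing, and $r_i\le m_i\le3n^{-21/16}$. Weighted by $m_i$, the basic messages cost at most
$$12n^{-5/16}\log n+C\sum_{c>\beta}c^4(\nu_{c-3}/\nu_{c-1})^{3/4}\le C.\tag{A-5}$$

Let $K=\sqrt\beta$, let $u$ range over $K,2K,4K,\dots$, and write $\wedge$ for the minimum. From $|h_i|\le|g_i^{c(i)}|+|h_i|\wedge r_i$ we obtain
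$$|h_i|\le|g_i^{c(i)}|+\sum_u3u\tau_i\mathbf 1\{|h_i|\wedge r_i>3u\tau_i\}+|h_i|\wedge r_i\wedge3K\tau_i.\tag{A-6}$$
We now sum each of the three terms over the support.

**Part 3. The first term.** For $c>\beta$, use a protocol that receives the cell of $h$ in $\mathcal P(\nu_{c-1})$ at the start. This cell determines $d^c$. The protocol outputs $|d_i^c|/(\nu_c\nu_{c-3})\le1$ for $i\in U\setminus U_c$, and zero otherwise.

Apply Lemma A.3 with the constant weight $\nu_c\nu_{c-3}\le e^{7-2c}\nu_{c-1}^2$. It gives
$$\sum_{U\setminus U_c}\xi_i|d_i^c|\le\theta\|d^c\|_1+C\beta^{-1}e^{-2c}(X_c+c^4).$$
Summing over $c$ shows that $G:=\sum_U\xi_i|g_i^{c(i)}|$ is small.

**Part 4. The second term.** Fix $u$. Call $i$ a *mistake* if $|h_i-f_i|>u\tau_i$. Run the forecasters with $z_i=u\,\mathrm{sign}(h_i-f_i)$ at mistakes, and $z_i=0$ elsewhere. By (A-3),
$$\sum_{\text{mistakes}}\tau_i\le C/u^2.\tag{A-7}$$

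The protocol receives the basic messages and, at step $i$, the value $z_i$. A nonzero value costs $\log(4u^2/\gamma)$, and zero costs $-\log(1-\gamma/(2u^2))\le\gamma/u^2$. It outputs $y_i=1$ if $z_i=0$ and $|f_i|>2u\tau_i$, and $y_i=0$ otherwise.

Use the nonincreasing weights $b_i=u\tau_i\wedge u^{-1/4}m_i$. By (A-4) and (A-7), the messages $z_i$ have weighted cost at most $C(\beta+\log u)/u$. By (A-5), the basic messages have weighted cost at most $Cu^{-1/4}$.

Suppose $|h_i|\wedge r_i>3u\tau_i$. Then either $i$ is a mistake or $y_i=1$. Moreover $uq_i^2\le r_i$, so $q_i\le\nu_{c(i)}/u$ and $r_i\le u^{-1/4}m_i$. Hence $b_i=u\tau_i$. In the other direction, $y_i=1$ always implies $|h_i|>u\tau_i$. Lemma A.3 and (A-7) therefore give
$$\sum_U\xi_iu\tau_i\mathbf 1\{|h_i|\wedge r_i>3u\tau_i\}\le\theta\sum_Uu\tau_i\mathbf 1\{|h_i|>u\tau_i\}+\frac Cu+\frac{C(1+X_u)}{\beta u^{1/4}}.$$
Summed over $u$, the first term on the right is at most $2\theta\|h\|_1$. The remaining terms have total mean at most $C/K+C/\beta$. So the second term of (A-6) has a small sum.

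**Part 5. The third term.** Now take $b_i=r_i\wedge3K\tau_i$, and let $s_i\in\{\pm1\}$ satisfy $s_ih_i=|h_i|$. Run the forecasters afresh, with inputs and outputs
$$z_i=\xi_is_i\mathbf 1\{|f_i|\le b_i\}-\theta\,\mathrm{sign}(f_i),\qquad y_i=(|f_i|\wedge b_i)/b_i .$$
Checking the cases $|f_i|\le b_i$ and $|f_i|>b_i$ gives
$$\xi_i(|h_i|\wedge b_i)\le z_i(h_i-f_i)+\theta|h_i|+(\xi_i-\theta)b_iy_i.$$
Since $|z_i|\le\xi_i+\theta$, (A-3) and (A-4) bound the sum of the first terms on the right by $\rho a+C\beta^{-1/2}$. The second terms sum to at most $\theta$.

For the last terms, the protocol needs only the basic messages and the signs $s_i$ with $\xi_i=1$. Send each such sign at the following step, at cost $\log2$. The weighted cost of the signs is at most $3K\sum\xi_i\tau_i\le CK$. Since $b_i\le m_i$, Lemma A.3 bounds the sum of the last terms by $C(K+X)/\beta$, which is small.

**Part 6. Conclusion.** Let $v=\sum_U\xi_i|h_i|$. Parts 3–5 show that $v-\rho a$ is small. The masses $a_c$ count only coordinates outside $U_c$, so
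$$a\le1-\sum_c\sum_{U_c}\xi_i|d_i^c|+\frac2\beta=1-v+G+\frac2\beta.$$
Hence $(1+\rho)v-\rho$ is small. Taking the maximum over $h\in T$, and using $v\le1$ outside $\mathcal E$, we get
$$\mathbb E\,\mathrm{val}(\Gamma_p)\le\frac\rho{1+\rho}+C\beta^{-1/2}+o(1).$$
Choose $\beta$ large and then $p_0$ small. $\square$

## Appendix B

We prove (3.3) for large $R$, by the half-space method for random sign vectors of Dyer, Füredi and McDiarmid [8].

Let $v$ belong to the set on the right of (3.3), and let $\mathcal H$ be a closed half-space containing $v$. Let $\mathbb P_v$ be the product law on $\{\pm1\}^m$ with mean $v$.

Since $\|v\|_\infty\le\frac12$, each centered coordinate has fourth moment at most three times its squared variance. So does every nonzero linear combination $Y$ of them. By Hölder's inequality,
$$(\mathbb EY^2/3)^{1/2}\le\mathbb E|Y|=2\,\mathbb EY_+\le2\big(\mathbb EY^2\cdot\mathbb P_v(Y>0)\big)^{1/2}.$$
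It follows that $\mathbb P_v(\mathcal H)\ge\frac1{12}$.

The log-density of $\mathbb P_v$ relative to the uniform law is $\sum_r\log(1+v_r\omega_r)$. Under $\mathbb P_v$, its mean is at most $(1+\eta^2)\|v\|_2^2/2\le(1-\eta+\eta^2)R$, and its variance is at most $2\|v\|_2^2\le4R$. It exceeds its mean by $10\sqrt R$ with probability at most $\frac1{25}$. Thus $\mathcal H$ has uniform measure at least
$$\tfrac1{25}\exp\big(-(1-\eta+\eta^2)R-10\sqrt R\big)\ge\exp\big(-R+R^{7/8}/2\big).$$

Half-spaces cut out only $2^{O(m^2)}=e^{O(R^6)}$ subsets of the cube. Draw $\lfloor e^R/R^7\rfloor$ independent uniform sign vectors. They miss a given subset of the above measure with probability at most $\exp(-e^{R^{7/8}/2}/(2R^7))$. By the union bound, some outcome $\mathcal W$ meets every such $\mathcal H$. No $v$ can then be separated from $\mathrm{conv}\,\mathcal W$, which proves (3.3). $\square$
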